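# On a Dimension-Free Weighted Bootstrap Approximation of the $L_p$ Norms of Sample Means

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the $L_p$ norm, for fixed $p\in[1,\infty)$, of the centered mean of $n$ i.i.d. random functions. Under moment conditions in which the covariance enters only through an effective dimension, we prove a Gaussian approximation and the conditional consistency of the weighted bootstrap. For vectors in $\mathbb R^D$ with arbitrarily dependent coordinates, suppose that the standardized coordinates and the weights have bounded moments of order $q\ge\max(4,p)$. Then the bootstrap is consistent when $D=o(n)$. After each coordinate is self-normalized, it is consistent when $D=o(n^{2-4/q})$. Over this class of distributions, no method achieves either result with $O$ in place of $o$. Kernel density estimators are treated as an example.

**Keywords** $L_p$ norm, Bootstrap, High dimension, Self-normalization, Kernel.

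## 1 Introduction

Let $X_1,\dots,X_n$ be independent and identically distributed (i.i.d.) real random functions on a $\sigma$-finite measure space $(T,\mu)$, with mean function $g$ and average $\bar X$. The error of $\bar X$ is often measured by

$$I_n(p)=\int\big|\sqrt n\,(\bar X(t)-g(t))\big|^p\,d\mu(t),\qquad 1\le p<\infty .$$

If $X_i(t)=h^{-d}K((t-Z_i)/h)$, then $\bar X$ is a kernel density estimator. If $\mu$ is counting measure on $\{1,\dots,D\}$, then $I_n(p)$ is the $\ell_p$ statistic for a high-dimensional mean.

For density estimators, central limit theorems were obtained by Bickel and Rosenblatt (1973) for $p=2$ and by Csörgő and Horváth (1988) for all $p$; see also Horváth (1991), Beirlant and Mason (1995) and Giné et al. (2003). Liu and Mojirsheibani (2015) proved unconditional central limit theorems for the weighted bootstrap when $d=1$, $nh^3/\log\log n\to\infty$ and $nh^4\to0$. Their proof rests on the strong approximation of Horváth et al. (2000), and they raised the question of multivariate extensions. For $p\ne2$, this literature relies either on coupling the whole process with a Gaussian one, or on the independence of distant parts of a Poissonized estimator. A general random function offers neither.

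In high dimension, two values of $p$ are well understood. Chernozhukov et al. (2013) treated $p=\infty$ under arbitrary dependence. For $p=2$, Xu et al. (2019) and Fang and Koike (2024) reach $D=o(n)$ for isotropic vectors with bounded fourth moments, and the latter show that this range cannot be enlarged for the Gaussian approximation. Srivastava and Du (2008) studied a studentized quadratic statistic for normal data. For other $p$, one can use bounds over all convex sets (Bentkus, 2005; Fang and Koike, 2024; Zhilova, 2026), which confine $D$ to a fractional power of $n$. Giessing and Fan (2020, 2023) gave approximations designed for $\ell_p$ norms. To our knowledge, the exact range of validity under arbitrary dependence had not been found for any finite $p\neq2$.

We find this range for every fixed $p\in[1,\infty)$, when the standardized coordinates have at least $\max(4,p)$ bounded moments. It follows from a theorem on general index spaces, which requires no mixing, smoothness or entropy condition and no limit law. The proof also identifies what goes wrong when $D$ is of order $n$: a single term, the fluctuation of the integrated sample variance. Self-normalization cancels this term. For light-tailed data, the bootstrap then remains valid up to dimensions close to $n^2$.

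## 2 Main results

The weighted bootstrap replaces the multinomial counts of Efron (1979) by general exchangeable weights; see Rubin (1981) and Mason and Newton (1992). We first fix the notation and list our conditions.

The exponents $p\ge1$ and $q\ge4$ are fixed. Everything else, including the index space and the law of $X_1$, may depend on $n$. Random functions are jointly measurable, and the $\sigma$-field of $T$ is countably generated. Assume that $\sigma^2(t)=\operatorname{Var}X_1(t)\in(0,\infty)$, and put

$$Y_i=(X_i-g)/\sigma,\qquad \rho(s,t)=EY_1(s)Y_1(t).$$

Besides $I_n(p)$, we consider the self-normalized statistic

$$J_n(p)=\int\left|\frac{\sum_i(X_i-g)}{\{\sum_i(X_i-g)^2\}^{1/2}}\right|^p d\nu ,$$

where $\nu$ is any probability measure on $T$ and $0/0=0$.

In statements about $I_n(p)$, we assume $0<\int\sigma^pd\mu<\infty$, rescale $\mu$ so that this integral is one, and set $d\nu=\sigma^pd\mu$. The rescaling multiplies the statistic and its bootstrap version by the same constant, so it need not be known in practice.

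In both cases $\|\cdot\|$ denotes the norm of $L_2(\nu)$, and

$$\theta=\Big(\iint\rho^2\,d\nu\,d\nu\Big)^{1/2},\qquad r=\theta^{-2}.$$

We call $r$ the effective dimension. If $T$ has $D$ points, then $r\le D$. Let $G$ be a centered Gaussian function with covariance $\rho$, and put

$$H_n(u)=P\Big\{\int|G|^pd\nu\le u\Big\}.$$

**Condition ($\mathcal A$)** With $\bar p=\max(4,p)$,
$$n^{-1}\int EY_1^4\,d\nu+n^{1-\bar p/2}\int E|Y_1|^{\bar p}\,d\nu=o(\theta).$$

**Condition ($\mathcal B_q$)** $E\|Y_1\|^q=o(n^{q/2-1}\theta^{q/2})$.

**Condition ($\mathcal S$)** $\sup_tEY_1(t)^4=o(n/\log n)$.

**Theorem 1** *Suppose that ($\mathcal A$) holds.*

*(a) Under ($\mathcal B_4$), $\ \sup_u|P\{I_n(p)\le u\}-H_n(u)|\to0$.*

*(b) Under ($\mathcal S$) and ($\mathcal B_q$) for some $q\ge4$, $\ \sup_u|P\{J_n(p)\le u\}-H_n(u)|\to0$.*

To describe the bootstrap, let $W_{n1},\dots,W_{nn}$ be weights independent of the data, and write $\omega_i=W_{ni}-1$.

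**Condition ($\mathcal M_q$)** The weights are exchangeable and sum to $n$. Moreover, $n^{-1}\sum_i\omega_i^2=1+O_P(n^{-1/2})$ and $\sup_nE|\omega_1|^{\max(p,q)}<\infty$.

Efron's and Rubin's weights satisfy this condition for every $q$. So do the weights $W_{ni}=1+\epsilon_i-\bar\epsilon$ of Liu and Mojirsheibani (2015). For a given $q$, it suffices that the $\epsilon_i$ be i.i.d. with variance one and $\max(p,q)$ finite moments. Define

$$I_n^*(p)=\int\Big|n^{-1/2}\sum_i\omega_iX_i\Big|^pd\mu,\qquad
J_n^*(p)=\int\left|\frac{\sum_i\omega_iX_i}{\{\sum_i\omega_i^2(X_i-\bar X)^2\}^{1/2}}\right|^pd\nu ,$$

and let $P^*$ denote probability given the data.

**Theorem 2** *(a) Under ($\mathcal A$), ($\mathcal B_4$) and ($\mathcal M_4$),*
$$\sup_u\big|P^*\{I_n^*(p)\le u\}-P\{I_n(p)\le u\}\big|\to^P0 .$$

*(b) Under ($\mathcal A$), ($\mathcal S$), ($\mathcal B_q$) and ($\mathcal M_q$) for some $q\ge4$,*
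$$\sup_u\big|P^*\{J_n^*(p)\le u\}-P\{J_n(p)\le u\}\big|\to^P0 .$$

*In both cases, for $0<\alpha<1$, the statistic is at most its bootstrap $\alpha$-quantile with probability tending to $\alpha$.*

Suppose that the standardized moments of order $q\ge\bar p$ are bounded. Then ($\mathcal S$) holds, ($\mathcal A$) reduces to $r=o(n^2)$, and $E\|Y_1\|^q$ is bounded by Jensen's inequality. This gives the following.

**Corollary 1** *Let $q\ge\max(4,p)$. Suppose that $\sup_tE|Y_1(t)|^q=O(1)$ and that ($\mathcal M_q$) holds. Then the conclusions of Theorems 1 and 2 hold for $I_n(p)$ if $r=o(n)$, and for $J_n(p)$ if $r=o(n^{2-4/q})$. In particular, in $\mathbb R^D$ they hold if $D=o(n)$ and $D=o(n^{2-4/q})$, respectively, whatever the dependence between the coordinates.*

The next theorem shows that no other method can do better over this class. In it, $\mu$ is counting measure, without rescaling, and $\nu$ is uniform.

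**Theorem 3** *Let $q\ge\max(4,p)$ and $c>0$.*

*(a) Let $D=\lceil cn\rceil$. There are two sequences of centered distributions on $\mathbb R^D$, with $\max_tE|Y_1(t)|^q=O(1)$, such that no estimator $\hat H_n$ based on $X_1,\dots,X_n$ satisfies*
$$\sup_u|\hat H_n(u)-P\{I_n(p)\le u\}|\to^P0$$
*under both sequences.*

*(b) The same holds for $J_n(p)$ with $D=\lceil cn^{2-4/q}\rceil$.*

## 3 Examples

**Example 1 (kernel density estimators).** Let each observation consist of $D$ arbitrarily dependent components $Z_{i1},\dots,Z_{iD}\in\mathbb R^d$. Suppose that their densities $f_1,\dots,f_D$ are uniformly bounded, and uniformly bounded away from zero on a fixed neighborhood of a fixed compact set $T'$. Let $K$ be bounded and integrable, with integral one, and let $w\ge0$ be bounded with $\int_{T'}w>0$. With $h\to0$, consider

$$f_{nj}(t)=\frac1{nh^d}\sum_iK\Big(\frac{t-Z_{ij}}h\Big),\qquad
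\sum_{j=1}^D\int_{T'}|f_{nj}-Ef_{nj}|^p\,w\,dt .$$

The index space is $\{1,\dots,D\}\times T'$. We have $\sigma^2\asymp h^{-d}$, $|Y_1|\le Ch^{-d/2}$ and $\|Y_1\|\le C$.

Translation is continuous in $L_2(\mathbb R^d)$. Hence, for some $\delta>0$, the correlation is at least $1/2$ between points of the same copy of $T'$ that lie within distance $\delta h$. Partitioning the index space into $O(Dh^{-d})$ cells of that diameter gives $\theta^2\ge ch^d/D$. Thus Theorems 1(a) and 2(a) apply, with weights satisfying ($\mathcal M_4$), whenever

$$D=o\big(\min\{nh^d,\;n^2h^{3d}\}\big).$$

For a single estimator this reads $nh^{3d/2}\to\infty$. The kernel need not have compact support or bounded variation. If the biases are $o(n^{-1/2})$ uniformly in $j$ and on $T'$, then Minkowski's inequality and Lemma 1 below allow $Ef_{nj}$ to be replaced by $f_j$.

**Example 2 (no Gaussian coupling exists).** Let $X_1$ be a uniformly chosen row of a $D\times D$ Hadamard matrix, multiplied by an independent random sign. Let $\nu$ be uniform, $n=o(D)$, and $D\le n^{2-\delta}$ for some $\delta>0$. Corollary 1, with $q$ large, applies to $J_n(p)$, which here equals $I_n(p)$.

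In the Hadamard basis, $\sqrt n\bar X$ has at most $n$ nonzero coefficients, while the coefficients of $G$ are i.i.d. $N(0,1/D)$. So $\|\sqrt n\bar X-G\|\ge1-o_P(1)$ under every coupling. The norm has a Gaussian approximation even though the process has none.

**Example 3 (the role of ($\mathcal A$)).** Take $D=\lceil\sqrt n\rceil$ independent coordinates and put $k=n/\sqrt D$. Let each coordinate equal $\pm\sqrt k$ with probability $1/(2k)$ each, and zero otherwise. Condition ($\mathcal B_4$) holds, but $EY_1(t)^4/n=\theta$. Each coordinate of $\sqrt n\bar X$ has fourth moment $3+(k-3)/n$. By Lyapunov's theorem, $(I_n(4)-3)/\theta\to^dN(1,96)$, whereas the Gaussian counterpart tends to $N(0,96)$. Hence $o(\theta)$ cannot be replaced by $O(\theta)$ in ($\mathcal A$).

## 4 Proofs

**Proof of Theorems 1 and 2**

We need five lemmas. Throughout, $N$ is standard normal, $\phi(u)=|u|^p$, $m_p=E\phi(N)$ and $\Psi(x)=\int\phi(x(t))\,d\nu(t)$. The positive constants $C,c$ depend only on $p$, $q$ and the number $A$ in (2). Subscripts indicate further dependence.

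The covariance operator of $Y_1$ on $L_2(\nu)$ has trace one and Hilbert–Schmidt norm $\theta$, so its operator norm is at most $\theta$. We also use Schur's bound. If $k_1,k_2$ are covariance kernels and $k_2(t,t)\le1$, then the operator with kernel $k_1k_2$ is nonnegative, and

$$\|k_1k_2\|_{op}\le\|k_1\|_{op}.\tag{1}$$

Indeed, its quadratic form at $a$ is the expected quadratic form of $k_1$ at $aZ$, where $Z$ has covariance $k_2$.

The first lemma shows that errors of size $o(\theta)$ are harmless. For $p=2$, see Götze et al. (2019).

**Lemma 1** *For every $\varepsilon>0$, $\ \sup_uP\{u<\Psi(G)\le u+\varepsilon\theta\}\le C\varepsilon^{1/(3p+5)}$.*

*Proof.* Let $0<\beta\le1$, $\tau=\beta^{2p+3}$ and $\delta=\beta\tau$. Let $\lambda_j$ be the eigenvalues of the covariance operator, and put $\alpha_j=\min\{1,\lambda_j/(\tau\theta)\}$. Write $G=G_1+G_2$, where $G_1,G_2$ are independent and Gaussian, with the same eigenfunctions as $G$ and with eigenvalues $\alpha_j\lambda_j$ and $(1-\alpha_j)\lambda_j$.

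The covariance operator of $G_2$ has norm at most $\tau\theta$. Put $v(t)=EG_1(t)^2$ and $w(t)^2=1-v(t)$. Since $\alpha_j\ge\lambda_j/\theta$, we have $\bar v:=\int v\,d\nu\ge\theta$.

The function $G+\delta G_1$ has eigenvalues $\lambda_j\{1+(2\delta+\delta^2)\alpha_j\}$, and $\sum\alpha_j^2\le\tau^{-2}$. By Pinsker's inequality, its law is within $C\delta/\tau=C\beta$ of the law of $G$ in total variation. By convexity,

$$\Psi(G+\delta G_1)\ge\Psi(G)+\delta U,\qquad U=\int\phi'(G)G_1\,d\nu .$$

We bound $U$ from below, starting with its conditional mean. If $w^2\ge1/2$, the odd increasing function $y\mapsto E\phi'(y+wN)$ has derivative at least $c$ on $[-1,1]$. Thus $yE\phi'(y+wN)\ge c\min(|y|,1)^2$. For any $w\le1$, pairing $N$ with $-N$ and keeping only the event $|N|\le|y|$ gives the lower bound $c\min(|y|,1)^{p+1}$. We use the latter bound when $w^2<1/2$. It follows that

$$E(U\mid G_1)\ge c\int v\,\min\big(|G_1|/\sqrt v,\,1\big)^{p+1}d\nu .$$

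By Markov's inequality, $\int v\,1\{|G_1|<\beta\sqrt v\}d\nu\le\bar v/2$ with probability at least $1-2\beta$. On that event, $E(U\mid G_1)\ge c\beta^{p+1}\bar v$.

For the conditional variance, expand the integrand of $U$ in Hermite polynomials of $G_2(t)/w(t)$. Points with $w(t)=0$ contribute nothing. Applying (1) to each degree gives

$$\operatorname{Var}(U\mid G_1)\le\tau\theta\int w^{-2}G_1^2\operatorname{Var}\{\phi'(G)\mid G_1\}\,d\nu .$$

The integrand has expectation at most $Cv(t)$. This is immediate when $w^2\ge1/2$. When $w^2<1/2$, it follows from $v>1/2$ and the inequality

$$|y|\,|\phi'(y+a)-\phi'(y)|\le C|a|(|y|+|a|)^{p-1}.$$

Hence $E\operatorname{Var}(U\mid G_1)\le C\tau\bar v^2$. Chebyshev's inequality now gives $P\{U<c\beta^{p+1}\theta\}\le C\beta$. Therefore

$$P\{\Psi(G)>u\}\le P\{\Psi(G)>u+c\beta^{3p+5}\theta\}+C\beta ,$$

which proves the lemma. $\square$

We shall condition on the weights, as in Csörgő et al. (2014), and so we study sums with deterministic coefficients. Fix $A\ge1$. Call $b\in\mathbb R^n$ *admissible* if

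$$\sum_ib_i^2=1,\qquad n^{-1}\sum_i|\sqrt n\,b_i|^{\max(p,q)}\le A.\tag{2}$$

For a sequence of such vectors put $x_i=b_iY_i$, $S=\sum x_i$, $V=\sum x_i^2$, and

$$\ell(t)=\sum_iEx_i(t)^4,\qquad L(t)=\ell(t)+\sum_iE|x_i(t)|^{\bar p},\qquad \bar L=\int L\,d\nu .$$

Then $1/n\le\sum b_i^4\le\ell(t)$, and ($\mathcal A$) gives $\bar L=o(\theta)$. We usually omit the argument $t$.

Let $\mathcal E=\{\max_i|x_i|>1\}$. Rosenthal's inequality bounds $E|S|^p$ and $E|S-x_i|^p$ by $C(1+L)$. Hence, if $L\le1$,

$$E|S|^p1_{\mathcal E}\le C\sum_iE(1+|x_i|^p)1\{|x_i|>1\}\le CL.\tag{3}$$

Let $y_i$ be $x_i1\{|x_i|\le1\}$ minus its mean. Put $\tilde S=\sum y_i$, $\tilde V=\sum y_i^2$ and $v_i=Ey_i^2$. Then $|y_i|\le2$, $v_i\le b_i^2\le\sqrt\ell$, and

$$\sum_iE\{y_i^4+(x_i-y_i)^2+|x_i^2-y_i^2|\}\le C\ell,\qquad\sum_iE|y_i|^3\le C\sqrt\ell .\tag{4}$$

Outside $\mathcal E$ we have $|S-\tilde S|\le\ell$ and $|V-\tilde V|\le3\ell$. Also $Ee^{\pm2\tilde S}\le C$, and (3) holds for $\tilde S$.

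Let $P_\pm$ be the probability measure with density proportional to $e^{\pm\tilde S}$. Under $P_\pm$ the observations remain independent, and the law of each changes by a factor between $e^{-4}$ and $e^4$.

Finally, let $e_k$ be the elementary symmetric polynomial of degree $k$. Let $c_k=E\phi(N)\mathrm{He}_k(N)$, where $\mathrm{He}_k$ is the monic Hermite polynomial. Define

$$Q_M(x)=\sum_{k=2}^Mc_k\int e_k(x_1(t),\dots,x_n(t))\,d\nu(t).$$

By orthogonality, $EQ_M(x)^2\le\theta^2\sum_kc_k^2/k!\le C\theta^2$. The next lemma is the main step.

**Lemma 2** *Suppose that ($\mathcal A$) holds, $b$ is admissible, and $\gamma\in\{0,p/2\}$. Then*

$$\int|S|^pe^{-\gamma(V-1)}d\nu=m_p+\Big(\frac p2-\gamma\Big)m_p\Big(\sum_i\|x_i\|^2-1\Big)+Q_M(x)+\theta R_{n,M},$$

*where $\lim_{M\to\infty}\limsup_{n\to\infty}E|R_{n,M}|=0$.*

*Proof.* Let $\delta\in(0,1)$ be a small constant, to be fixed below, and put $T_0=\{t:L(t)\le\delta^2\}$. Outside $T_0$, every integrand in the statement has first absolute moment at most $C_ML(t)$. We may therefore restrict all integrals to $T_0$. Any error whose first absolute moment is at most $CL(t)$ at each $t$ may be discarded.

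*Step 1: truncation and smoothing.* By (3) and the bounds following (4), we may replace $S,V$ on the left side by $\tilde S,\tilde V$.

The function $\chi=\phi/\cosh$ is even and integrable, and $\chi''$ is a finite signed measure. Hence $\chi(u)=\int e^{\mathrm i\xi u}\hat\chi(\xi)\,d\xi$, where $\hat\chi$ is even and $|\hat\chi(\xi)|\le C/(1+\xi^2)$. Consequently

$$\phi(u)=\int e^{zu}\,\Lambda(dz),\qquad z=\pm1+\mathrm i\xi,$$

where the finite signed measure $\Lambda$ has density $\hat\chi/2$ on each of the two lines. This measure is invariant under $z\mapsto-z$, and

$$\int z^ke^{z^2/2}\Lambda(dz)=c_k.\tag{5}$$

Let $\kappa$ be an even probability density with finite variance whose characteristic function $\hat\kappa$ vanishes outside $[-1,1]$. Put $\eta=\eta(t)=\sqrt\ell/\delta$ and $\kappa_\eta(u)=\kappa(u/\eta)/\eta$, and define

$$\phi_\eta(u)=\cosh(u)\,(\chi*\kappa_\eta)(u)=\int e^{zu}\hat\kappa(\eta\xi)\,\Lambda(dz).$$

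The function $k_0(u)=\int(a-|u|)_+\kappa(a)\,da$ is bounded, integrable and decreasing in $|u|$. Taylor's formula gives

$$(\chi*\kappa_\eta-\chi)(u)=\eta\int k_0\big((u-a)/\eta\big)\,\chi''(da).$$

By (4) and the Berry–Esseen theorem, $\tilde S$ lies in any given interval of length $\eta$ with $P_\pm$-probability at most $C\eta$. Thus $E\{\cosh(\tilde S)\,k_0((\tilde S-a)/\eta)\}\le C\eta$ for every $a$, and

$$E|\phi(\tilde S)-\phi_\eta(\tilde S)|\le C\eta^2\le C\ell .$$

It remains to study $\int\hat\kappa F_z\,\Lambda(dz)$, where $\hat\kappa$ stands for $\hat\kappa(\eta\xi)$ and

$$F_z=e^{\gamma}\prod_i\exp(zy_i-\gamma y_i^2).$$

*Step 2: estimates for products.* Write $\exp(zy_i-\gamma y_i^2)=a_i+u_i$, where $a_i$ is the mean. The Hoeffding (1948) decomposition is $F_z=\sum_kF_z^{(k)}$, with

$$F_z^{(k)}=\sum_{|B|=k}A_B\prod_{i\in B}u_i,\qquad A_B=e^\gamma\prod_{i\notin B}a_i .$$

Terms belonging to different sets $B$ are orthogonal, even at different points $t$. The use of such products to study symmetric statistics goes back at least to Dynkin and Mandelbaum (1983).

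Put $\tilde a_i=\exp\{(z^2/2-\gamma)v_i\}$. For $j\le4$, the $j$th derivative of $y\mapsto\exp(zy-\gamma y^2)$ is bounded by $C|z|^j$ on $[-2,2]$. Taylor's formula and (4) therefore give

$$u_i=zx_i+d_i,\qquad\sum_iE|d_i|^2\le C|z|^4\ell,\tag{6}$$

$$|a_i-\tilde a_i|\le C|z|^3E|y_i|^3,\qquad a_i-\tilde a_i=\Big(\frac{z^3}6-\gamma z\Big)Ey_i^3+O(|z|^4Ey_i^4).\tag{7}$$

Writing $|a_i|^2$ as an expectation over two independent copies of $y_i$ and expanding again, we get

$$|a_i|^2\le1+\beta_i,\qquad\beta_i:=(1-\xi^2)v_i+C|z|^3E|y_i|^3 .$$

Also $|\tilde a_i|^2\le e^{\beta_i}$, and both $|a_i|$ and $|\tilde a_i|$ are at most $e^{Cv_i}$.

The factor $\hat\kappa$ vanishes outside $T_z=\{t\in T_0:\eta|\xi|\le1\}$, and on $T_z$ we have $|z|\sqrt\ell\le2\delta$. For small $\delta$, (4) then yields

$$\sum_{i\notin B}\beta_i\le2-\tfrac34\xi^2\qquad(t\in T_z,\ |B|\le2).\tag{8}$$

In this range, any product over $i\notin B$ of factors equal to $a_i$ or $\tilde a_i$ is at most $Ce^{-3\xi^2/8}$ in modulus. Telescoping, and using $|1-\hat\kappa|\le C\eta|\xi|$, gives

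$$|\hat\kappa A_B-e^{z^2/2}|\le C\sqrt\ell\,|z|^3e^{-\xi^2/4}\qquad(t\in T_0,\ |B|=1).\tag{9}$$

The same argument with the bound $e^{Cv_i}$ for each factor gives

$$|\hat\kappa A_B-e^{z^2/2}|\le C_{z,k}\sqrt\ell\qquad(t\in T_0,\ |B|=k).\tag{10}$$

*Step 3: orders zero and one.* Telescoping twice and using (7) and (8), we have on $T_z$

$$A_\emptyset=e^{z^2/2}+e^\gamma\Big(\frac{z^3}6-\gamma z\Big)\sum_iEy_i^3\prod_{j\ne i}\tilde a_j+O(\ell|z|^6e^{-\xi^2/4}).$$

The middle term is odd in $z$, so its integral against $\hat\kappa\,\Lambda(dz)$ vanishes. Since $|1-\hat\kappa|\le C\ell\xi^2$, the component of order zero is $m_p+O(\ell)$.

The component of order one is $\sum_i\{h_i(y_i)-Eh_i(y_i)\}$, where

$$h_i(y)=\int\hat\kappa A_{\{i\}}e^{zy-\gamma y^2}\Lambda(dz).$$

By (9), $h_i=h+r_i$, where $h(y)=e^{-\gamma y^2}E|N+y|^p$ and $|r_i'|+|r_i''|\le C\sqrt\ell$ on $[-2,2]$. The function $h$ is smooth and even, and $c_2=pm_p$. Hence

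$$h(y)=m_p+(p/2-\gamma)m_py^2+O(y^4).$$

By (4), $h$ contributes $(p/2-\gamma)m_p(V-1)$, up to an error with first absolute moment $O(\ell)$. The functions $r_i$ contribute $\sum_ir_i'(0)x_i$, up to a centered error with variance $O(\ell^2)$. Finally,

$$E\Big|\int\sum_ir_i'(0)x_i\,d\nu\Big|^2\le C\sum_ib_i^2\,\theta\bar L=o(\theta^2).$$

*Step 4: orders two and higher.* Put

$$\pi_i(s,t)=Eu_i(s)\overline{u_i(t)},\qquad\Delta(s,t)=\sum_i|\pi_i(s,t)| .$$

By (6), $\Delta\le C|z|^4$ on $T_0^2$, and $\Delta\le|z|^2(|\rho|+C\delta)$ on $T_z^2$. The kernel $Ex_i(s)\overline{d_i(t)}$ has squared $L_2(\nu\otimes\nu)$ norm at most $b_i^2\theta E\|d_i\|^2$. Summing over $i$ gives, for large $n$,

$$\Big(\iint\Delta^2\Big)^{1/2}\le|z|^2\theta+C|z|^3(\theta\bar L)^{1/2}+C|z|^4\bar L\le C|z|^4\theta.\tag{11}$$

Write $F_z^{(>M)}=\sum_{k>M}F_z^{(k)}$. Suppose that $s,t\in T_z$ and $|\rho(s,t)|\le1/4$. For small $\delta$ we then have $\Delta\le|z|^2/2$. Since $|a_l(s)a_l(t)|\le1+\{\beta_l(s)+\beta_l(t)\}/2$, (8) gives

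$$\Big|EF_z^{(>1)}(s)\overline{F_z^{(>1)}(t)}\Big|\le e^{2\gamma}\sum_{i<j}|\pi_i\pi_j|\prod_{l\ne i,j}\big(|a_l(s)a_l(t)|+|\pi_l|\big)\le C\Delta^2e^{-\xi^2/4}.$$

If instead $|\rho(s,t)|>1/4$, the left side is at most $C\le16C\rho^2$, because $E|F_z|^2\le C$. Together with (11), this yields a bound that is uniform in $z$:

$$E\Big|\int\hat\kappa F_z^{(>1)}d\nu\Big|^2\le C\theta^2.\tag{12}$$

By orthogonality, (12) also holds for $F_z^{(>M)}$. For fixed $z$ we have in addition

$$E\Big|\int\hat\kappa F_z^{(>M)}d\nu\Big|^2\le C\sum_{k>M}\iint\frac{\Delta^k}{k!}\le C_z\theta^2\sum_{k>M}\frac{(C|z|^4)^{k-2}}{k!}.\tag{13}$$

Now fix $z$ and $k\ge2$. For $|B|=k$, the difference

$$\hat\kappa A_B\prod_{i\in B}u_i-e^{z^2/2}\prod_{i\in B}zx_i$$

telescopes into $k+1$ products. One of them contains the factor bounded in (10). Each of the others contains one $d_i$ and $k-1\ge1$ factors of the form $u_j$ or $zx_j$. By (6), $\sum_i|Ed_i(s)\overline{d_i(t)}|\le C_z\sqrt{\ell(s)\ell(t)}$. Orthogonality over $B$ and (11) therefore give

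$$E\Big|\int\big\{\hat\kappa F_z^{(k)}-z^ke^{z^2/2}e_k(x)\big\}d\nu\Big|^2\le C_{z,k}\iint\sqrt{\ell(s)\ell(t)}\,(\Delta+|\rho|)\le C_{z,k}\bar L\theta=o(\theta^2).$$

Take square roots in this bound and in (13), divide by $\theta$, and integrate against $|\Lambda|$. Let $n\to\infty$ and then $M\to\infty$. Dominated convergence applies by (12). By (5), the terms that remain add up to $Q_M(x)$. $\square$

The choice $\gamma=p/2$ corresponds to self-normalization.

**Lemma 3** *Suppose that ($\mathcal A$) and ($\mathcal S$) hold and $b$ is admissible. Let either $\hat V=V$, or $\sum b_i=0$ and $\hat V=\sum b_i^2(Y_i-\bar Y)^2$. Then*

$$\int E\Big||S|^p\hat V^{-p/2}-|S|^pe^{-p(V-1)/2}\Big|\,d\nu=o(\theta).$$

*Proof.* We show that the integrand is at most $CL$ for large $n$.

By (2), at least $n/(4A)$ indices satisfy $b_i^2\ge1/(2n)$. Grouping them into disjoint pairs gives

$$\hat V\ge(4n)^{-1}\sum_{\rm pairs}(Y_i-Y_j)^2 .$$

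Independent nonnegative variables $\zeta_j$ satisfy $P\{\sum(\zeta_j-E\zeta_j)\le-u\}\le\exp(-u^2/(2\sum E\zeta_j^2))$ (Maurer, 2003). By ($\mathcal S$), it follows that

$$P\{\hat V<c\}\le\exp(-cn/EY_1^4)\le n^{-1-p/2}.$$

Since $S^2\le n\hat V$, this event contributes at most $C/n\le CL$.

On $\{\hat V\ge c\}$ we have

$$|\hat V^{-p/2}-e^{-p(V-1)/2}|\le C\min\{1,(V-1)^2+|\hat V-V|\},$$

and $|\hat V-V|\le2\bar Y^2+(\sum b_i^2Y_i)^2$. If $L>1$, Rosenthal's inequality finishes the proof.

If $L\le1$, then (3) covers the event $\mathcal E$, and outside $\mathcal E$ we have $|S|^p\le C\cosh\tilde S$. It thus suffices to show that $Ee^{\pm\tilde S}U^2\le C\ell$ when $U$ is $V-1$, $\bar Y$ or $\sum b_i^2Y_i$. Each of these is a sum of centered functions $w_i$ of $Y_i$, with $\sum Ew_i^2\le\ell$. Under $P_\pm$, the variance of $U$ is at most $C\ell$, and its mean is at most $C\sum(v_iEw_i^2)^{1/2}\le C\sqrt\ell$ in absolute value. This gives the required bound. $\square$

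We next compare $Q_M$ with its Gaussian version, by the replacement method of Rotar' (1979) and Mossel et al. (2010). Our summands need not be hypercontractive, and the following inequality takes the place of that property.

**Lemma 4** *Let $\zeta_j$ be finitely many independent centered random functions. Suppose that $\sum E\zeta_j(t)^2\le1$ and that the covariance operator of $\sum\zeta_j$ has norm at most $3\theta$. Then, for $k\ge1$ and $a\in L_2(\nu)$,*

$$E\langle a,e_k(\zeta)\rangle^2\le3\theta\|a\|^2.\tag{14}$$

*If, in addition, each $\zeta_j$ is either Gaussian or satisfies $|\zeta_j|\le2$ and $\|\zeta_j\|^2\le4\theta$, then*

$$E\langle a,e_k(\zeta)\rangle^4\le C_k\,\theta\|a\|^2\,E\langle a,e_k(\zeta)\rangle^2.\tag{15}$$

*Proof.* Let $\rho_j$ be the covariance of $\zeta_j$. The covariance of $e_k(\zeta)$ is $e_k(\rho_1,\rho_2,\dots)$. As an operator, it is dominated by the kernel $(\sum\rho_j)^k$. So (14) follows from (1).

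For (15) we use a standard decoupling device (see de la Peña and Giné, 1999). Give each index one of $k$ colors, independently and uniformly, and let $S_l$ be the sum of the $\zeta_j$ of color $l$. The average of $S_1\cdots S_k$ over the colorings is $k!\,k^{-k}e_k(\zeta)$. For a fixed coloring, put

$$U_k(a)=\int aS_1\cdots S_k\,d\nu .$$

By orthogonality, $E|U_k(a)|^2\le E\langle a,e_k(\zeta)\rangle^2$. By Jensen's inequality, it is therefore enough to prove

$$E|U_k(a)|^4\le C_k\theta\|a\|^2E|U_k(a)|^2 .$$

We prove this by induction on $k$, for $a$ with values in any separable Hilbert space. Independent centered Hilbert-valued vectors $h_j$ satisfy

$$E\Big|\sum h_j\Big|^4\le3\Big(\sum E|h_j|^2\Big)^2+\sum_{h_j\text{ not Gaussian}}E|h_j|^4.\tag{16}$$

For $k=1$, take $h_j=\int a\zeta_j\,d\nu$. Then $\sum E|h_j|^2\le3\theta\|a\|^2$, and $|h_j|^2\le4\theta\|a\|^2$ for the non-Gaussian terms. This proves the claim for $k=1$.

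For $k>1$, condition on the first $k-1$ colors and apply (16) to $h_j=U_{k-1}(a\zeta_j)$, with $j$ of color $k$. The sum of the conditional second moments is $|U_{k-1}(\tilde a)|^2$. Here $\tilde a(t)=a(t)S_k(t)$ is regarded as an element of the Hilbert space of square-integrable random vectors, so that $\|\tilde a\|\le\|a\|$.

Apply the induction hypothesis to $\tilde a$. Apply it also, conditionally on each non-Gaussian $\zeta_j$, to $a\zeta_j$, whose norm is at most $2\|a\|$. Both terms on the right of (16) then have expectation at most $C_k\theta\|a\|^2E|U_k(a)|^2$. $\square$

Let $\Gamma_1,\dots,\Gamma_n$ be independent copies of $G$, and write $bY=(b_iY_i)_{i\le n}$.

**Lemma 5** *Suppose that ($\mathcal A$) and ($\mathcal B_q$) hold, $b$ and $b'$ are admissible, and $M$ is fixed. Then the difference between the characteristic functions of*

$$\theta^{-1}\big(Q_M(bY),Q_M(b'Y)\big)\quad\text{and}\quad\theta^{-1}\big(Q_M(b\Gamma),Q_M(b'\Gamma)\big)$$

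*tends to zero pointwise.*

*Proof.* Put $B_i=(b_i^2+b_i'^2)^{1/2}$. Let $\tilde Y_i$ be the centered version of

$$Y_i(t)\,1\{B_i|Y_i(t)|\le1,\ B_i^2\|Y_i\|^2\le\varepsilon_n\theta\}.$$

If $\varepsilon_n\to0$ slowly enough, then

$$\sum_iB_i^2E\|Y_i-\tilde Y_i\|^2\le\sum_iB_i^4\int EY_1^4\,d\nu+(\varepsilon_n\theta)^{1-q/2}\sum_iB_i^q\,E\|Y_1\|^q=o(\theta).$$

In particular, for large $n$, (14) applies to any family whose $j$th member is $b_jY_j$ or $b_j\tilde Y_j$. Telescoping within each monomial and using the orthogonality of distinct monomials, we obtain, for $k\ge2$,

$$E\Big(\int\{e_k(bY)-e_k(b\tilde Y)\}d\nu\Big)^2\le3k\theta\sum_ib_i^2E\|Y_i-\tilde Y_i\|^2=o(\theta^2).$$

Take independent Gaussian pairs $(\Gamma_i,\tilde\Gamma_i)$ with the covariances of $(Y_i,\tilde Y_i)$. The last expectation depends only on covariances, so the same bound holds for $\Gamma$ and $\tilde\Gamma$. Both bounds also hold for $b'$.

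It remains to replace $\tilde Y_i$ by $\tilde\Gamma_i$, one index at a time. Both forms are affine in the $i$th argument, and the first two conditional moments agree. By Taylor's formula, it suffices to show that $\sum_iE|\delta_i|^3\to0$ for $2\le k\le M$, where

$$\delta_i=\theta^{-1}\big\langle\zeta_i,\ e_{k-1}(\zeta_j:j\ne i)\big\rangle$$

and each $\zeta_j$ is $b_j\tilde Y_j$ or $b_j\tilde\Gamma_j$. The terms with $b'$ are treated in the same way.

Second moments do not depend on these choices, so

$$\sum_iE\delta_i^2=k\theta^{-2}E\Big(\int e_k(b\tilde Y)\,d\nu\Big)^2\le C_k .$$

If $\zeta_i=b_i\tilde Y_i$, then $\|\zeta_i\|^2\le4\varepsilon_n\theta$. Applying (15) conditionally on $\zeta_i$ gives $E\delta_i^4\le C_k\varepsilon_nE\delta_i^2$. If $\zeta_i=b_i\tilde\Gamma_i$, then $\delta_i$ is Gaussian given the other functions, with the same conditional variance as before. Its fourth moment is therefore at most three times the previous one. By the Cauchy–Schwarz inequality, $\sum_iE|\delta_i|^3\le C_k\sqrt{\varepsilon_n}\to0$. $\square$

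**Proof of the Theorems**

In part (a), take $q=4$ and put $T_n(b)=\int|S|^pd\nu$. The variable $\sum\|x_i\|^2$ has mean one and, by ($\mathcal B_4$), variance $o(\theta^2)$. In part (b), put $T_n(b)=\int|S|^p\hat V^{-p/2}d\nu$, with $\hat V$ as in Lemma 3.

Use Lemma 2 with $\gamma=0$ in part (a), and Lemmas 2 and 3 with $\gamma=p/2$ in part (b). In both cases,

$$\lim_{M\to\infty}\limsup_{n\to\infty}\ \theta^{-1}E|T_n(b)-m_p-Q_M(bY)|=0.\tag{17}$$

Let $G_b=\sum b_i\Gamma_i$, which has the law of $G$. The $\Gamma_i$ also satisfy ($\mathcal A$), and

$$\operatorname{Var}\sum_ib_i^2\|\Gamma_i\|^2=2\theta^2\sum_ib_i^4=o(\theta^2).$$

So (17) holds with $\Psi(G_b)$ and $Q_M(b\Gamma)$ in place of $T_n(b)$ and $Q_M(bY)$.

Consider the pairs $(T_n(b),T_n(b'))$ and $(\Psi(G_b),\Psi(G_{b'}))$, centered at $m_p$ and divided by $\theta$. They are tight, and by Lemma 5 they have the same limits along subsequences. By Lemma 1, these limits have continuous marginals. Hence

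$$\sup_u\big|P\{T_n(b)\le u,\,T_n(b')\le u\}-P\{\Psi(G_b)\le u,\,\Psi(G_{b'})\le u\}\big|\to0.\tag{18}$$

This remains true if $T_n(b)$ and $T_n(b')$ are multiplied by constants $1+o(\theta)$. Since the sequences are arbitrary, (18) is uniform over the admissible vectors. Taking $b_i=b_i'=n^{-1/2}$ and $\hat V=V$ proves Theorem 1.

For Theorem 2 we use two bootstrap replicates, following Hoeffding (1952); see also Bücher and Kojadinovic (2019). Let $\omega'$ be an independent copy of $\omega$. Let $b,b'$ be these vectors scaled to unit Euclidean length, and put $\tau=\sum b_ib_i'$.

Exchangeability and $\sum\omega_i=0$ give $\tau=O_P(n^{-1/2})$. By ($\mathcal M_q$), if $A$ is large, then $b$ and $b'$ are admissible with probability as close to one as we wish. With the second choice of $\hat V$ in Lemma 3, we have $J_n^*(p)=T_n(b)$. In part (a),

$$I_n^*(p)=\Big(n^{-1}\sum_i\omega_i^2\Big)^{p/2}T_n(b).$$

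The first factor is $1+O_P(n^{-1/2})=1+o_P(\theta)$, because ($\mathcal B_4$) implies $n\theta^2\to\infty$.

Given the weights, $G_{b'}$ can be represented as $\tau G_b+\sqrt{1-\tau^2}\,G'$, with $G'$ an independent copy of $G$. The expansion into Wiener chaoses shows that any two square-integrable functionals of $G_b$ and $G_{b'}$ have correlation at most $|\tau|$ in absolute value (Gebelein, 1941).

Let $H_n^*$ be the bootstrap distribution function in question. Conditioning on the weights and applying (18) to the pairs $(b,b)$ and $(b,b')$, we get

$$\sup_u|EH_n^*(u)-H_n(u)|\to0,\qquad\sup_u|EH_n^*(u)^2-H_n(u)^2|\to0 .$$

Thus $\sup_uE\{H_n^*(u)-H_n(u)\}^2\to0$. By Lemma 1, $H_n$ is continuous. Evaluating at a finite grid of its quantiles and using monotonicity gives $\sup_u|H_n^*(u)-H_n(u)|\to^P0$. Together with Theorem 1, this proves consistency.

Finally, for every small $\varepsilon>0$, the bootstrap $\alpha$-quantile lies between the $(\alpha-\varepsilon)$- and $(\alpha+\varepsilon)$-quantiles of $H_n$ with probability tending to one. This proves the last assertion of Theorem 2. $\square$

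**Proof of Theorem 3**

(a) Let $X_1$ be a vector of $D$ independent random signs, multiplied by an independent scalar $\zeta\in\{1,2\}$. Under the $j$th law, $j=0,1$, let

$$P\{\zeta=2\}=\tfrac12+ja/\sqrt n,$$

where $a$ is a constant and $n$ is large. The coordinates are uncorrelated, with variance $\sigma_j^2=5/2+3ja/\sqrt n$. Thus $\theta=D^{-1/2}$, and ($\mathcal A$) holds. Lemma 2 gives

$$\limsup_n\sqrt n\,E\big|I_n(p)/D-m_p\sigma_j^p\big|\le C_c ,$$

with a constant that does not depend on $a$.

For large $a$, Markov's inequality therefore provides points $u_n$ at which the distribution function of $I_n(p)$ is eventually at least $3/4$ under the first law and at most $1/4$ under the second. The two laws of the sample differ only through $n$ Bernoulli trials whose parameters differ by $a/\sqrt n$, so they are contiguous. If $\hat H_n$ is consistent under the first, then $\hat H_n(u_n)\ge2/3$ with probability tending to one under both. It is then inconsistent under the second.

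(b) Let $X_i=Z_i+\zeta_i(1,\dots,1)$, where $Z_i$ is standard normal in $\mathbb R^D$ and independent of $\zeta_i$. Under the first law, $\zeta_i=0$. Under the second, $\zeta_i=\pm n^{1/q}$ with probability $1/(2n)$ each, and $\zeta_i=0$ otherwise. The standardized $q$th moments are bounded. Put $\delta=n^{1/q-1/2}$, so that $\sqrt D\,\delta^2\to\sqrt c$.

Condition on the $\zeta_i$. Let $U$ be the number of nonzero ones and $U'$ the sum of their signs. The $D$ self-normalized sums are then i.i.d., and each has the form

$$\frac{N+\delta U'}{(\chi^2_{n-1}/n+\delta^2U+R)^{1/2}},\qquad R=\frac{N^2}n+\frac2n\sum_i\zeta_iZ_i(t),$$

with $N$ and $\chi^2_{n-1}$ independent. For fixed $U$, all moments of $R/\delta^2$ tend to zero. The denominator has bounded negative moments of each fixed order for large $n$, with or without $R$. Hence the $p$th absolute moment of this ratio is

$$m_p+\tfrac12pm_p\,\delta^2(U'^2-U)+o(\delta^2).$$

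Put $s^2=\operatorname{Var}|N|^p$. By Lyapunov's theorem, $\sqrt D\,(J_n(p)-m_p)$ converges in distribution to $sN$ under the first law, and to

$$sN+\tfrac12\sqrt c\,pm_p\,(U'^2-U)$$

under the second. Here $U$ is Poisson with mean one, $U'$ is a sum of $U$ random signs, and both are independent of $N$. The two limits differ, since their variances do.

Under the second law, all the $\zeta_i$ vanish with probability tending to $e^{-1}$. So the first law of the sample is contiguous to the second. An estimator that is consistent under the second law therefore approaches the wrong limit under the first. $\square$

## Discussion

Lemma 2 gives a common explanation of these results. Under ($\mathcal A$), the $L_p$ statistic splits into a constant, a multilinear part and a multiple of $n^{-1}\sum\|Y_i\|^2-1$. The bootstrap reproduces the multilinear part under ($\mathcal B_q$). The last term is typically of order $n^{-1/2}$, and it becomes visible when the effective dimension reaches $n$. Self-normalization removes it. The same cancellation must occur in the resample, which is why the denominator of $J_n^*(p)$ uses the squared centered weights $\omega_i^2$.

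The theorems have three limitations. They concern a fixed $p$ and give no rate of convergence. The measure $\mu$ is nonrandom, so the statistic with estimated weight $f_n$ in Theorem 2 of Liu and Mojirsheibani (2015) is not covered. Finally, Theorem 3 is a statement about the worst case over a moment class, and additional structure, such as independence of the coordinates, may permit larger dimensions.
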